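# Hardness and Local Optima of Constrained ℓ₁-Minimization for High-Dimensional Generalized Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained $\ell_1$-minimization is the basis of TransGLM, a rate-optimal transfer learning estimator for high-dimensional generalized linear models (GLMs). Its guarantees concern a global minimizer. We ask whether this minimizer can be computed from data that satisfy the assumptions of the theory. For every non-Gaussian family covered by the theory, we construct bounded, well-conditioned designs under which the minimizer on an i.i.d. sample reveals a nearly maximum cut of a prescribed graph. Unless NP = RP, the logistic estimator therefore cannot be located in polynomial time to within a small multiple of its own statistical error. The same holds for the single-study logistic Dantzig selector.

We then turn to local optima. The program can have inconsistent local minimizers, but every stationary point in an explicit $\ell_1$-ball attains the minimax rate. The radius is sharp up to constants for the Dantzig selector. Finally, logarithmically many linear programs are shown to attain the error bounds of TransGLM under weaker sparsity conditions.

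**Keywords:** Dantzig selector, generalized linear models, NP-hardness, stationary points, transfer learning.

## 1 Introduction

A common way to estimate a sparse parameter is to minimize the $\ell_1$-norm among vectors that nearly solve the score equations. In linear regression this is the Dantzig selector, which is a linear program (Candès and Tao, 2007). The approach suits transfer learning, because each study can contribute its own constraint. Li, Zhang, Cai and Li (2021) use it to define TransGLM, which estimates a target coefficient vector jointly with its contrasts to $K$ auxiliary studies. They establish minimax rates for a global minimizer and state that the program is convex.

Outside the Gaussian family, however, the score is nonlinear, and a bound on its sup-norm need not define a convex set. One might expect this to be harmless. The negative log-likelihood is convex, and on well-specified data the score is nearly affine around the truth. In this paper, we study whether the estimator can be computed on such data, and what can be guaranteed for a local solution.

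### 1.1 Related work

James and Radchenko (2009) extend the Dantzig selector to GLMs and fit it by iterating linear programs. Lounici (2008) and Belloni et al. (2018) bound the error of global minimizers under nonlinear score or moment constraints. Kong et al. (2016) analyze sparse local minimizers of a linear-model Dantzig selector with an added nonconvex restriction. Stationary points of nonconvex objectives over convex sets are studied by Wang et al. (2014), Loh and Wainwright (2015) and Mei et al. (2018). Here the objective is convex, while the feasible set is random and nonconvex. We know of no earlier hardness result or stationary-point guarantee for this program.

Hardness results for penalized regression usually rest on worst-case data (Chen et al., 2017). Zhang et al. (2014) prove a computational barrier to sparse prediction under ill-conditioned designs. In our instances the design is well conditioned and estimation is easy. Encoding a worst-case instance in a sampling distribution is a device from the theory of proper learning (Pitt and Valiant, 1988).

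Convex two-step transfer methods are given by Li, Cai and Li (2022) and Tian and Feng (2023), with bounds that depend on the similarity of the designs. He et al. (2024) note that TransGLM is computationally demanding. They propose a convex alternative for linear models with $\ell_1$-bounded contrasts, which is optimal when each source has at least of order $K^2s\log p$ observations.

### 1.2 Our contributions

We show that the global minimizer is intractable on its own model. On typical samples from a correctly specified sparse GLM, sorting its coordinates nearly solves Max-Cut. The construction works for every non-quadratic cumulant function satisfying the usual smoothness condition.

We also show that global optimality is not needed for statistical accuracy. Inconsistent local minimizers exist, but all stationary points in a ball around the truth are rate-optimal. The proof gives a contraction bound for one linearized program, which also yields an efficient algorithm.

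### 1.3 Organization

Section 2 states the program and the conditions. Section 3 treats the global minimizer, and Section 4 treats local optima. Section 5 presents the algorithm. All proofs are in the supplementary materials following the references.

### 1.4 Notation

For $r\in\mathbb R^n$, let $\|r\|_n=\|r\|_2/\sqrt n$. For positive semidefinite $H$, let $\|v\|_H=(v^\top Hv)^{1/2}$. Dots denote derivatives, $\mathbf 1$ is a vector of ones, and $e_j$ is a coordinate vector. A random sign is uniform on $\{\pm1\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $B$ below and may change between occurrences.

## 2 Constrained ℓ₁-minimization with nonlinear scores

### 2.1 Model setup

There are independent studies $k=0,\dots,K$, and study $0$ is the target. Study $k$ has $n_k$ i.i.d. observations from a canonical GLM with $\mathbb E[y\mid x]=\dot\psi(x^\top w_k)$ and $x\in\mathbb R^p$. Here $w_k=\beta+\delta_k$ with $\delta_0=0$. We assume $\|\beta\|_0\le s$ and $\max_k\|\delta_k\|_q\le h$ for some $s\ge1$ and $q\in[0,1]$. Throughout, $n_k\ge n_0$, $p\ge3$ and $K\le p$. Let $N=\sum_kn_k$ and $\pi_k=n_k/N$.

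Let $L_k$ be the average of $\psi(x^\top w)-yx^\top w$ over study $k$, with gradient $g_k(w)$ and Hessian $H_k(w)$. For a tuning constant $A$, define
$$\ell=\sqrt{\frac{\log p}{n_0}},\qquad \tau=A\ell,\qquad T=\begin{cases}h\tau^2,&q=0,\\ h^q\tau^{2-q}\wedge h^2,&q>0,\end{cases}\qquad a_*^2=\frac{A^2\log p}{N}\vee\frac Ts .$$
For $a\in[a_*,\tau]$ and $d_0=0$, the TransGLM program is
$$\begin{aligned}&\min_{b,d_1,\dots,d_K}\ \mathcal N(b,d)=a\|b\|_1+\tau\sum_{k\ge1}\pi_k\|d_k\|_1\\ &\text{subject to }\ \max_{k\ge0}\|g_k(b+d_k)\|_\infty\le\tau,\qquad \Big\|\sum_{k\ge0}\pi_kg_k(b+d_k)\Big\|_\infty\le a .\end{aligned}\tag{1}$$
For $K=0$ we have $a=\tau$, and (1) is the GLM Dantzig selector. Let $\hat w_k^{init}$ minimize $L_k(w)+\tau\|w\|_1$. The full algorithm adds the side constraints
$$\|b-\hat w_0^{init}\|_1\le1/\tau,\qquad \max_k\|d_k\|_2\le C_\delta,\tag{2}$$
where we take $C_\delta\ge2$. These are displays (5)–(7) in the manuscript of Li et al. (2021), with scores and tuning parameters put on a common per-observation scale. Their tuning corresponds to $a\asymp a_*$, except that we include the minimum with $h^2$ in $T$.

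**Condition 2.1** (Designs and errors). *In each study, $x$ has mean zero, both $x$ and $y-\dot\psi(x^\top w_k)$ have sub-Gaussian norm at most $B$, and the smallest eigenvalue of $\mathbb EH_k(w_k)$ is at least $1/B$.*

**Condition 2.2** (Cumulant function). *$\psi$ is three times continuously differentiable, $0<\ddot\psi\le B$, and $|\dddot\psi|\le B\ddot\psi$.*

**Condition 2.3** (Tuning and sparsity). *$A\ge1/c_0$ and $T\le s\tau^2\le c_0$ for a sufficiently small constant $c_0$.*

The first two conditions are the regularity conditions of Li et al. (2021). The inequality $T\le s\tau^2$ describes the regime in which transfer can help. By their Theorem 3.2, $sa_*^2$ is then a minimax lower bound on the squared $\ell_2$-error, up to constants, for fixed $A$.

### 2.2 Rationale from a local expansion

The following informal calculation motivates Section 3. Take $K=0$, fix the support and signs of $b$, and ignore sampling noise. In the coordinates $\gamma=g_0(b)$, the feasible set is a box. With $\Sigma=\mathbb EH_0(\beta)$ and $\mu=\Sigma^{-1}\mathrm{sign}(\beta)$,
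$$\|b\|_1\approx\|\beta\|_1+\mu^\top\gamma-\tfrac12\mathbb E\big[\dddot\psi(x^\top\beta)(x^\top\mu)(x^\top\Sigma^{-1}\gamma)^2\big].$$
The linear term determines $\gamma_j$ when $\mu_j\ne0$. The remaining coordinates are determined by the quadratic term, however small it is. This term depends on third moments of the design, which can encode a graph without affecting the covariance.

## 3 Hardness of the global minimizer

### 3.1 A design that encodes a graph

Fix a family with non-quadratic $\psi$ and a fixed dispersion. Choose a rational $t>0$ such that $\kappa_3>0$, where
$$\kappa_2=\{\ddot\psi(t)+\ddot\psi(-t)\}/2,\qquad \kappa_3=\{|\dddot\psi(t)|+|\dddot\psi(-t)|\}/2 .$$
Let $\mathcal G$ be a graph on $m$ vertices with degrees in $\{1,2,3\}$. Denote its Laplacian by $\mathcal L$ and its maximum cut size by $\mathrm{MC}$.

Let $x_\star,\xi_1,\dots,\xi_m$ be independent random signs and put $U=m^{-1/2}\sum_j\xi_j$. Let $\sigma=\mathrm{sign}\{U\dddot\psi(tx_\star)\}$, with zero replaced by a fresh random sign. Using further independent random signs $\epsilon_{ij}$ and $\epsilon'_{jl}$, set
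$$\zeta=\sum_{\{i<j\}\in\mathcal G}\epsilon_{ij}(e_i-\sigma e_j)+\sum_{j=1}^m e_j\sum_{l=1}^{7-(1-\sigma)\deg j}\epsilon'_{jl}.$$
Given $(x_\star,\xi,\sigma)$, the vector $\zeta$ has mean zero and covariance $7I+\sigma\mathcal L$.

Let $s=2m+1\le p$, and let $S=\{\star\}\cup P\cup Q$ be a set of coordinates with $|P|=|Q|=m$. Put $x_P=\xi$ and $x_Q=\xi+\zeta$, and fill $x_{S^c}$ with independent random signs. All covariates are integers of magnitude at most $11$.

Take $a=A\sqrt{\log p/N}$ and a rational $\nu\in[3a/\kappa_2,4a/\kappa_2]$. Set $\beta_\star=t$, $\beta_P=\beta_Q=\nu\mathbf 1$ and $\beta_{S^c}=0$. Denote the resulting law of $(x,y)$ by $\mathbb P_{\mathcal G}$. Every study is drawn from this law, so $h=0$.

### 3.2 Reduction from maximum cut

**Theorem 3.1** (The minimizer reveals a maximum cut). *Fix $\eta\in(0,1)$ and a family satisfying Condition 2.2 with non-quadratic $\psi$. There is $c_0>0$, depending only on these, with the following property. Assume Condition 2.3, $m\ge1/c_0$, and either $K=0$ or $s^2n_0\le c_0N$. Write $\varepsilon=a\sqrt m$.*

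*Then $\mathbb P_{\mathcal G}$ satisfies Condition 2.1 with $B$ depending only on the family. With probability at least $0.9$, the following holds for (1), with or without (2). If $(b,d)$ is feasible, its objective is within $c_0\varepsilon^3$ of the minimum, and $\|\tilde b-b\|_2\le c_0\varepsilon$, then thresholding $\tilde b_Q$ at some level gives a cut of $\mathcal G$ with at least $(1-\eta)\mathrm{MC}$ edges.*

For some $\eta_0>0$, given an integer $M$ and a graph of maximum degree three, it is NP-hard to distinguish $\mathrm{MC}\ge M$ from $\mathrm{MC}<(1-\eta_0)M$ (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

**Corollary 3.1** (Hardness on well-specified data). *Consider logistic regression and take $\eta=\eta_0$. Fix $K$ and $A\ge1/c_0$. Let $p,n_0,\dots,n_K$ be polynomials in $m$ that satisfy the conditions of Theorem 3.1 for large $m$. Suppose a randomized polynomial-time algorithm, under every $\mathbb P_{\mathcal G}$, returns with probability at least $1/2$ a vector within $\ell_2$-distance $c_0\varepsilon$ of the $b$-part of some global minimizer. Then NP = RP.*

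Here $\varepsilon\asymp\sqrt{s\log p/N}$ is the statistical error of the estimator. The pooled Lasso comes within $C\varepsilon$ of the minimizer, so the hardness threshold has the best possible order. The corollary remains true if the algorithm is told $\beta$ and the law of the data.

The choice $K=1$, $n_0=m^2$, $n_1=m^5$, $p=m^6$ satisfies all the hypotheses of Theorem 3.1 of Li et al. (2021). The corollary also extends to any other non-Gaussian family satisfying Condition 2.2 whose responses can be simulated in polynomial time to small total variation error. For the Gaussian family, (1) is a linear program.

The hard designs are special, since the vector $\mu$ of Section 2.2 vanishes on $Q$ to first order. We make no hardness claim for Gaussian designs or for small tuning constants.

## 4 Theoretical guarantees for local optima

### 4.1 An inconsistent local minimizer

The side constraints (2) do not exclude bad local solutions, even when the auxiliary study is arbitrarily large and has zero contrast.

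**Theorem 4.1** (A spurious local minimizer). *Consider logistic regression with $K\in\{0,1\}$, $\beta=0$, $s=1$, $h=0$ and $p\ge n_0$. Assume Condition 2.3 and fix $a\in[a_*,\tau]$. There are designs satisfying Condition 2.1 with an absolute constant $B$ such that, with probability at least $0.9$, the program (1)–(2) has a local minimizer with*
$$\|b-\beta\|_2\ge1/2,\qquad \max_{k\ge0}\|b+d_k-w_k\|_1\le3/\tau .$$
*If $K=0$, it is also a local minimizer of (1) alone.*

### 4.2 Stationary points near the truth

For $\tilde w=(\tilde w_0,\dots,\tilde w_K)$, let $\mathrm{LP}(\tilde w,a)$ be the linear program obtained from (1) by replacing each $g_k(w)$ with $g_k(\tilde w_k)+H_k(\tilde w_k)(w-\tilde w_k)$. A feasible point of (1) is *stationary* if it satisfies the Karush–Kuhn–Tucker conditions. Equivalently, it solves the linear program at $\tilde w_k=b+d_k$.

Define $\|v\|_*=\|v\|_2+\tau\|v\|_1$ and
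$$\mathcal E^2(\tilde w)=\|\tilde w_0-w_0\|_*^2+\sum_{k\ge1}\pi_k\big(\|\tilde w_k-w_k\|_*^2\wedge1\big).$$

**Lemma 4.1** (One linearized program). *Assume Conditions 2.1–2.3. There are constants $c_1,C_1$ such that, with probability at least $1-p^{-1}$, the following holds for all $a\in[a_*,\tau]$ and all $\tilde w$. Put*
$$\rho_k=\|\tilde w_k-w_k\|_2^2+\ell\|\tilde w_k-w_k\|_1,\qquad M^2=sa^2+\rho_0^2+\sum_{k\ge1}\pi_k\rho_k^2 .$$
*If $\max_k\rho_k\le c_1$ and $M\le c_1a/\tau$, then $\mathrm{LP}(\tilde w,a)$ is strictly feasible, and each solution satisfies*
$$\mathcal E^2\big((b+d_k)_{k\ge0}\big)+a\|b-\beta\|_1\le C_1M^2 .$$

The usual analysis of a Dantzig selector starts from feasibility of the truth. After linearization, that argument would need a Taylor remainder of order $a$ in sup-norm, which would restrict the sparsity. We instead build a nearby feasible point from two auxiliary Lasso problems. This develops the observation, used by Bickel et al. (2009), that a Lasso solution satisfies the Dantzig constraint.

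**Theorem 4.2** (Convergence rate of stationary points). *Assume Conditions 2.1–2.3. There is a constant $c_2$ such that, with probability at least $1-p^{-1}$, every stationary point or local minimizer of (1) with*
$$\max_{k\ge0}\|b+d_k-w_k\|_1\le c_2a/\tau^2\tag{3}$$
*satisfies*
$$\|b-\beta\|_2^2\le Csa^2,\qquad \|b-\beta\|_1\le Csa .$$
*The same holds for (1)–(2) if $\max_k\|\delta_k\|_2\le C_\delta-1$.*

At $a=a_*$ this is the minimax rate, and the stationary point need not be sparse. When $N\asymp n_0$, and in particular for the Dantzig selector, the radius in (3) has order $\sqrt{n_0/\log p}$. Theorem 4.1 shows that this order cannot be improved. When $N\gg n_0$, our results leave a gap between $a/\tau^2$ and $1/\tau$.

## 5 Sequential linear programming with optimal rates

We combine repeated linearization, as in James and Radchenko (2009), with a geometrically decreasing tuning parameter, as in Wang et al. (2014).

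> **Algorithm 1:** TransGLM via sequential linear programming
>
> **Input:** Target data, $K\ge1$ auxiliary studies, $\tau$, $a_*$, and a radius $r_0$.
>
> **Output:** $\hat\beta$, the $b$-part of the last solution in Step 2.
>
> **Step 1:** Set $\tilde w_k=\hat w_k^{init}$ for $0\le k\le K$.
>
> **Step 2:** For $j=1,\dots,\lceil\log_4(N/n_0)\rceil$, let $(b,d)$ solve $\mathrm{LP}(\tilde w,a_j)$ with $a_j=(2^{-j}\tau)\vee a_*$. For each $k$, set $\tilde w_k=b+d_k$ if $\|b+d_k-\hat w_k^{init}\|_*\le2r_0$, and set $\tilde w_k=\hat w_k^{init}$ otherwise.

**Theorem 5.1** (Convergence rate of Algorithm 1). *Fix a sufficiently small constant $r_0$. Assume Conditions 2.1–2.3, with $c_0$ small relative to $r_0$. With probability at least $1-p^{-1}$,*
$$\|\hat\beta-\beta\|_2^2\le C\Big(\frac{A^2s\log p}{N}+T\Big),\qquad \|\hat\beta-\beta\|_1\le C\Big(As\sqrt{\frac{\log p}{N}}+\sqrt{sT}\Big).$$

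These are the two bounds that Li et al. (2021) state for the global minimizer. We do not need their conditions $s\log p\lesssim\sqrt N$ and $Ts\log p\lesssim1$, or a bound on $\|\delta_k\|_2$. We do assume $n_k\ge n_0$ for each source, whereas they constrain only the average source size. As in their result, $a_*$ depends on $s$ and $h$, and the designs may differ across studies.

## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134.

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C., and Kato, K. (2018). High-dimensional econometrics and regularized GMM. *arXiv:1806.01888*.

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. In *ICALP*.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732.

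Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35:2313–2351.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *arXiv:2404.01153*.

James, G. M. and Radchenko, P. (2009). A generalized Dantzig selector with shrinkage tuning. *Biometrika*, 96:323–337.

Kong, Y., Zheng, Z., and Lv, J. (2016). The constrained Dantzig selector with enhanced consistency. *arXiv:1605.03311*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84:149–173.

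Li, S., Zhang, L., Cai, T. T., and Li, H. (2021). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. Manuscript. All comparisons refer to this version.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Lounici, K. (2008). High-dimensional stochastic optimization with the generalized Dantzig estimator. *arXiv:0811.2281*.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, 46:2747–2774.

Pitt, L. and Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

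Wang, Z., Liu, H., and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *The Annals of Statistics*, 42:2164–2201.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.

# Supplementary materials

## A Preliminary bounds

We use symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) in the following form. Let $(\varphi_i,z_i)$ be independent pairs, where $\varphi_i$ is $\lambda$-Lipschitz and $\varphi_i(0)=0$. With independent random signs $\varsigma_i$,
$$\mathbb E\sup_{\|u\|_1\le R}\Big|\frac1n\sum_i\{\varphi_i(z_i^\top u)-\mathbb E\varphi_i(z_i^\top u)\}\Big|\le4\lambda R\,\mathbb E\Big\|\frac1n\sum_i\varsigma_iz_i\Big\|_\infty.\tag{4}$$

In the next lemma, $X$ is the design matrix of a study, and its index is omitted.

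**Lemma A.1.** *Assume Conditions 2.1–2.2 and $\ell\le c$. With probability at least $1-p^{-1}$, the following hold in every study, for all $v,v',\Delta$.*

*(a) $\|g(w)\|_\infty\le C\sqrt{\log p/n}$. Also $\|\sum_k\pi_kg_k(w_k)\|_\infty\le C\sqrt{\log p/N}$.*

*(b) $\|Xv\|_n\le C(\|v\|_2+\ell\|v\|_1)$.*

*(c) $\big\||Xv|\wedge|Xv|^2\big\|_n\le C(\|v\|_2^2+\ell\|v\|_1)$, with operations taken entrywise.*

*(d) For integers $1\le j\le n/\log p$ and $[v]_j=\|v\|_2+\|v\|_1/\sqrt j$,*
$$|v^\top\{H(w)-\mathbb EH(w)\}v'|\le C\sqrt{j\log p/n}\,[v]_j[v']_j .$$

*(e) If $\|\Delta\|_2+\ell\|\Delta\|_1\le c$, then $\|v\|_2\le C(\|v\|_{H(w+\Delta)}+\ell\|v\|_1)$.*

*(f) If $\ell\|\Delta\|_1\le c\|\Delta\|_2$, then $\Delta^\top\{g(w+\Delta)-g(w)\}\ge c(\|\Delta\|_2^2\wedge\|\Delta\|_2)$.*

*Proof.* Constants are chosen to allow a union bound over the at most $p+1$ studies. Part (a) follows from Bernstein's inequality.

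For $j$-sparse unit vectors, (d) follows from Bernstein's inequality and $1/4$-nets on all supports, whose total size is at most $e^{Cj\log p}$. Split a general $v$ into blocks of $j$ coordinates in decreasing order of magnitude. The $\ell_2$-norms of the blocks sum to at most $[v]_j$, which gives (d).

For fixed unit vectors $u$ and $v$, the variable $u^\top Xv$ has sub-Gaussian norm at most $C$. The same net argument bounds the operator norm of every $i\times j$ submatrix of $X$ by $C\{i\log(en/i)+j\log p\}^{1/2}$. Splitting $v$ into blocks of size $\lceil i\log(en/i)/\log p\rceil$ gives, for every set $I$ of $i$ rows,
$$\|X_Iv\|_2^2\le C\{i\log(en/i)\|v\|_2^2+\log p\,\|v\|_1^2\}.\tag{5}$$
Taking $i=n$ proves (b).

For (c), let $t_1\ge\dots\ge t_n$ be the entries of $|Xv|$. Let $i_0$ be the last index at which the second term in (5) is the larger one, with $i_0=0$ if there is none. Then $\sum_{i\le i_0}t_i^2\le C\log p\,\|v\|_1^2$. For $i>i_0$, we have $t_i^2\le C\log(en/i)\|v\|_2^2$, so $\sum_{i>i_0}t_i^4\le Cn\|v\|_2^4$. This proves (c).

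Part (d) with $j=\lfloor c'n/\log p\rfloor$ and small $c'$ gives $\|v\|_{H(w)}^2\ge\|v\|_2^2/(2B)-C\ell^2\|v\|_1^2$. Under the hypothesis of (e), part (b) shows that $I=\{i:|x_i^\top\Delta|>1\}$ has at most $Cc^2n$ elements. Condition 2.2 gives
$$e^B\|v\|_{H(w+\Delta)}^2\ge\|v\|_{H(w)}^2-B\|X_Iv\|_2^2/n .$$
Now (5) proves (e) for small $c$.

The left side of (f) equals $\int_0^1\|\Delta\|_{H(w+t\Delta)}^2dt$. Apply (e) for $t\le1\wedge(c'/\|\Delta\|_2)$. ∎

Let $\delta_k^\circ$ keep the entries of $\delta_k$ that exceed $\tau$ in magnitude, and let $J_k$ be its support. Under Condition 2.3,
$$\tau^2|J_k|\le T,\qquad\|\delta_k-\delta_k^\circ\|_2\le\sqrt T,\qquad\tau\|\delta_k-\delta_k^\circ\|_1\le T\vee\tau\sqrt T\le\sqrt T\wedge s\tau^2.\tag{6}$$
For $q=0$, these follow by counting entries. For $q>0$ and $h\ge\tau$, they follow from $\sum_j|\delta_{kj}|^q\le h^q$. For $q>0$ and $h<\tau$, we have $\delta_k^\circ=0$ and $\|\delta_k\|_1\le h=\sqrt T$.

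**Lemma A.2.** *Under Conditions 2.1–2.3, on the event of Lemma A.1, $\|\hat w_k^{init}-w_k\|_2\le C\sqrt s\,\tau$ and $\|\hat w_k^{init}-w_k\|_1\le Cs\tau$ for every $k$.*

*Proof.* Let $\Delta=\hat w_k^{init}-w_k$ and $J=\mathrm{supp}(\beta)\cup J_k$, so that $|J|\le2s$. The Lasso optimality condition, (a) and (6) give
$$\Delta^\top\{g_k(w_k+\Delta)-g_k(w_k)\}+\tfrac\tau2\|\Delta\|_1\le2\tau\|\Delta_J\|_1+2\tau\|(w_k)_{J^c}\|_1\le3\sqrt s\,\tau\|\Delta\|_2+2s\tau^2 .$$
The first term is nonnegative. If $\|\Delta\|_2\ge\sqrt s\,\tau$, then (f) applies and gives $\|\Delta\|_2\le C\sqrt s\,\tau$. The display then gives the $\ell_1$-bound. ∎

## B Proofs for Section 3

### Proof of Theorem 3.1

Constants depend only on the family. We write $o(1)$ for a quantity bounded by a function of $c_0$ that tends to zero with $c_0$, uniformly in the graph and the sample sizes. Thus $\varepsilon$, $1/A$ and $1/m$ are $o(1)$. If $K\ge1$, so is $ma/\tau$.

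The design is centered. It is sub-Gaussian because, given $\sigma$, each $v^\top\zeta$ is a weighted sum of random signs with variance at most $13\|v\|_2^2$. The errors are sub-Gaussian because $\ddot\psi\le B$. Since $\mathbb E[\sigma\mid x_\star]=0$,
$$H^*:=\mathbb E[\ddot\psi(tx_\star)xx^\top]=\kappa_2\,\mathrm{diag}\left(1,\begin{pmatrix}I&I\\I&8I\end{pmatrix},I\right).$$
As $\|\beta-te_\star\|_2\le C\varepsilon$, the population Hessian at $\beta$ is within $C\varepsilon$ of $H^*$ in operator norm. This verifies Condition 2.1.

Let $\bar g(b)=\sum_k\pi_kg_k(b)$ be the score of the pooled sample. We use Lemma A.1 for the individual studies and also for the pooled sample, where $\ell$ is replaced by $a/A$. Put $u=b-\beta$ and $D=\sum_{k\ge1}\pi_k\|d_k\|_1$. Bounded covariates give $\|g_k(b)-g_k(b')\|_\infty\le C\|b-b'\|_1$. Hence every feasible point satisfies
$$\|\bar g(b)\|_\infty\le a':=a+CD.\tag{7}$$

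**Step 1: Localization.** The point $(\beta,0)$ satisfies (1) and (2), by Lemmas A.1 and A.2. A near-minimizer as in the theorem therefore has objective at most $a\|\beta\|_1+\varepsilon^2$. It follows that
$$a\|u\|_1+\tau D\le2a\|u_S\|_1+\varepsilon^2\le4\varepsilon\|u\|_2+\varepsilon^2,\qquad\tau D\le C(a+\varepsilon^2).$$
Suppose $\|u\|_2\ge\varepsilon$. Then $\|u\|_1\le5\sqrt m\|u\|_2$, and the two bounds on $D$ give $\sqrt mD=o(1)(\|u\|_2\wedge1)$. By (f) and (7),
$$c(\|u\|_2\wedge1)\le5\sqrt m\,(2a+CD).$$
Absorbing the last term shows that, in either case,
$$\|u\|_2\le C\varepsilon,\qquad\|u\|_1\le Cma,\qquad D=o(a).\tag{8}$$

**Step 2: A feasible point for a maximum cut.** Let $\chi\in\{0,1\}^m$ indicate a maximum cut, and put $\gamma=(-a,-a\mathbf 1,a(2\chi-\mathbf 1))\in\mathbb R^S$. If $u$ is supported on $S$ and $\|u\|_2=C\varepsilon$ with $C$ large, then (f) gives
$$u_S^\top\{\bar g_S(\beta+u)-\gamma\}\ge c\|u\|_2^2-2a\sqrt s\|u\|_2>0 .$$
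So the strictly convex function $\sum_k\pi_kL_k(b)-\gamma^\top b_S$, restricted to vectors supported on $S$, has its minimizer $b^\chi$ within $C\varepsilon$ of $\beta$. It satisfies $\bar g_S(b^\chi)=\gamma$ and the first two bounds in (8).

The vector $b^\chi$ depends only on the responses and the covariates in $S$. The other covariates are independent random signs. Conditional Hoeffding bounds and (b) give $\|\bar g_{S^c}(b^\chi)-\bar g_{S^c}(\beta)\|_\infty\le C\varepsilon a/A$, except with probability $p^{-1}$. Thus $\|\bar g(b^\chi)\|_\infty\le a$.

If $K\ge1$, we also have $\|g_k(b^\chi)\|_\infty\le C\tau/A+Cma\le\tau$. Finally, $\|b^\chi-\hat w_0^{init}\|_1\le Cs\tau\le1/\tau$. Hence $(b^\chi,0)$ satisfies (1) and (2).

**Step 3: Uniform expansions.** Let $b$ satisfy the first two bounds in (8) and $\|\bar g(b)\|_\infty\le2a$. Test the score against unit vectors supported on $S$. Parts (b) and (c) bound the Taylor remainder, and (d) with $j=s$ bounds the fluctuation of the Hessian. This gives
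$$\|\bar g_S(b)-\bar g_S(\beta)-(H^*u)_S\|_2\le C\varepsilon^2.\tag{9}$$
Define $\phi(b)=7\kappa_2u_Q/(2a)$, so that $\|\phi(b)\|_2\le C\sqrt m$. Since $\|\bar g(\beta)\|_\infty=o(a)$, (9) implies
$$|u_\star|=o(\varepsilon),\qquad\Big\|\phi(b)-\frac{\bar g_Q(b)-\bar g_P(b)}{2a}\Big\|_2=o(\sqrt m).\tag{10}$$

Let $\mu$ be the indicator vector of $\{\star\}\cup P$. Then $x^\top\mu=x_\star+\sqrt mU$ and $\mu^\top H^*u=\kappa_2\mathbf 1^\top u_S$. The summands of $\mu^\top\{\bar g(b)-\bar g(\beta)\}$ are $B$-Lipschitz functions of $(x_i^\top\mu)x_i^\top u$ that vanish at zero. By (4),
$$\mathbb E\sup_{\|u\|_1\le Cma}\big|\mu^\top\{\bar g(b)-\bar g(\beta)-\mathbb E\bar g(b)\}\big|\le Cma\sqrt{m\log p/N}=C\sqrt m\,\varepsilon^2/A .$$
By Markov's inequality, this supremum is $o(\sqrt m\,\varepsilon^2)$ with probability $1-o(1)$.

The variable $Z_b=x^\top(b-te_\star)$ has sub-Gaussian norm $O(\varepsilon)$. Expand $\dot\psi$ around $tx_\star$, using that $\dddot\psi$ is bounded and continuous:
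$$\mu^\top\mathbb E\bar g(b)=\kappa_2\mathbf 1^\top u_S+\frac{\sqrt m}2\mathbb E\big[U\dddot\psi(tx_\star)(Z_b^2-Z_\beta^2)\big]+o(\sqrt m\,\varepsilon^2).$$
The second-order contribution of the term $x_\star$ in $x^\top\mu$ is $O(\varepsilon^2)$ and is included in the remainder. Now
$$Z_b=u_\star x_\star+\xi^\top(b_P+b_Q)+\zeta^\top b_Q+x_{S^c}^\top b_{S^c}.$$
The symmetry of $\xi$ and the conditional moments of $\zeta$ give
$$\mathbb E[U\dddot\psi(tx_\star)Z_b^2]=\kappa_3\mathbb E|U|\,b_Q^\top\mathcal Lb_Q+2u_\star\mathbb E[x_\star\dddot\psi(tx_\star)]\frac{\mathbf 1^\top(b_P+b_Q)}{\sqrt m}.$$
The last term is $o(\varepsilon^2)$ by (10). Both terms vanish at $b=\beta$, because $\mathcal L\mathbf 1=0$. Also $3^{-1/2}\le\mathbb E|U|\le1$, by Hölder's inequality and $\mathbb EU^4\le3$. Set
$$\Gamma=\frac{2\kappa_3\mathbb E|U|}{49\kappa_2^2}\sqrt m\,a^2,\qquad V=\kappa_2\|\beta\|_1-\mu^\top\bar g(\beta).$$
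Then $m\Gamma\asymp\sqrt m\,\varepsilon^2=\varepsilon^3/a$, and uniformly in $b$,
$$\kappa_2\mathbf 1^\top b_S=V+\mu^\top\bar g(b)-\Gamma\{\phi(b)^\top\mathcal L\phi(b)+o(m)\}.\tag{11}$$

**Step 4: Comparison of objectives.** By (10), $\|\phi(b^\chi)-\chi\|_2=o(\sqrt m)$. Since $\|\mathcal L\|_{op}\le6$, the quadratic form in (11) equals $\mathrm{MC}+o(m)$ at $b^\chi$.

By (9), $b_S^\chi$ is within $C\varepsilon^2$ in $\ell_2$ of $\beta_S+(H^*_{SS})^{-1}\{\gamma-\bar g_S(\beta)\}$. Every entry of the latter vector is at least $\{3-9/7-o(1)\}a/\kappa_2\ge a/\kappa_2$. The negative entries of $b^\chi$ therefore have total magnitude at most $C\varepsilon^4/a=o(m\Gamma)$. Consequently,
$$\kappa_2\|b^\chi\|_1\le V-(m+1)a-\Gamma\{\mathrm{MC}-o(m)\}.$$

Compare a near-minimizer $(b,d)$ with $(b^\chi,0)$. Using $\|b\|_1\ge\mathbf 1^\top b_S$ and (11), we obtain
$$\mu^\top\bar g(b)+(m+1)a+\kappa_2\tau D/a\le\Gamma\{\phi(b)^\top\mathcal L\phi(b)-\mathrm{MC}+o(m)\}.$$
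Either $D=0$ or $ma/\tau=o(1)$, so the left side is at least $\mu^\top\bar g(b)+(m+1)a'$. By (7), this is at least $\|\bar g_P(b)+a'\mathbf 1\|_1\ge0$. The right side is $O(m\Gamma)=o(ma)$. Hence
$$\phi(b)^\top\mathcal L\phi(b)\ge\mathrm{MC}-o(m),\qquad\|\bar g_P(b)+a'\mathbf 1\|_2^2\le2a'\cdot o(ma)=o(\varepsilon^2).$$
Since $a'=\{1+o(1)\}a$, (7) and (10) show that $\phi(b)$ is within $o(\sqrt m)$ of $[0,1]^m$.

**Step 5: Rounding.** We have $\|\phi(\tilde b)-\phi(b)\|_2=o(\sqrt m)$. Let $z$ be $\phi(\tilde b)$ clipped to $[0,1]^m$. Then $z^\top\mathcal Lz\ge\mathrm{MC}-o(m)$. Thresholding $z$ at a uniform level in $(0,1)$ cuts, in expectation,
$$\sum_{\{i,j\}\in\mathcal G}|z_i-z_j|\ge z^\top\mathcal Lz$$
edges. Each such cut is a threshold cut of $\tilde b_Q$. Since $\mathrm{MC}\ge m/4$, the theorem follows for small $c_0$. ∎

### Proof of Corollary 3.1

Remove isolated vertices, and solve graphs of bounded size directly. A full sample from $\mathbb P_{\mathcal G}$ can be simulated in polynomial time to total variation error $0.01$. Run the algorithm and check all threshold cuts of its output. With probability at least $0.39$, one of them has at least $(1-\eta_0)\mathrm{MC}$ edges. Cuts can be verified, so repetition decides the NP-hard gap problem with one-sided error. ∎

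## C Proof of Theorem 4.1

Let $f(t)=\dot\psi(t)-\frac12=\frac12\tanh(t/2)$ and $F(t,\sigma)=\mathbb Ef(t+\sigma Z_0)$, where $Z_0\sim N(0,1)$. The identity
$$\tanh(t+z)+\tanh(t-z)=\frac{2\sinh2t}{\cosh2t+\cosh2z}$$
shows that $F(t,\sigma)\le f(t)$ for $t\ge0$.

Fix a small absolute constant $\epsilon$. Choose $R\ge1$ such that $F(R/10,\sigma)\ge\frac12-\epsilon$ for all $0\le\sigma\le13$. The constant $c_0$ is chosen last, so that in particular $\tau\le\epsilon$.

**The designs.** Put $\Lambda=\frac12-f(1)/8\in(0.47,0.48)$ and $r=\lceil\Lambda^2/\tau^2\rceil$. Then $\Lambda\le\tau\sqrt r\le\Lambda+\tau$ and $2r\le p$. Let $v_1,v_2$ be the unit-norm indicator vectors of two disjoint sets of $r$ coordinates.

Let $V\in\mathbb R^2$ equal $\pm R(-4,1)$ with probability $1/(8R)$ each, $\pm(\frac12,1)$ with probability $1/8$ each, and zero otherwise. The target design is $x=V_1v_1+V_2v_2+Z$, where $Z$ is an independent standard Gaussian vector on $\{v_1,v_2\}^\perp$. The auxiliary design, if present, is $N(0,(13/\epsilon)^2I)$. Condition 2.1 holds with an absolute constant $B$.

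For a vector $b$, let $z_j=v_j^\top b$, and let $\sigma$ be the norm of its projection on $\{v_1,v_2\}^\perp$. Then
$$\begin{pmatrix}v_1^\top\\v_2^\top\end{pmatrix}\mathbb Eg_0(b)=\begin{pmatrix}-1\\1/4\end{pmatrix}F\big(R(z_2-4z_1),\sigma\big)+\begin{pmatrix}1/8\\1/4\end{pmatrix}F\big(z_2+z_1/2,\sigma\big).\tag{12}$$

On the event of Lemma A.1, $\hat w_0^{init}=0$. Consider $b^\top g_k(b)$ and $v_1^\top g_0(b)$ over $\|b\|_1\le3/\tau$. Their summands are Lipschitz functions of $x_i^\top b$. By (4), and a variance bound for $v_1^\top g_0(0)$, their uniform deviations from their means have expectation at most $C/A$. We may therefore work on an event where these deviations are at most $\epsilon$.

**A feasible point.** Let $b^\dagger=(1+\epsilon)v_2$, and let $d_1^\dagger=-b^\dagger$ if $K=1$. The vector $\mathbb Eg_0(b^\dagger)$ lies in the span of $v_1$ and $v_2$. By (12), its two coefficients have magnitude at most $\frac12-f(1+\epsilon)/8<\Lambda$. A sub-Gaussian maximal inequality gives $\|g_0(b^\dagger)-\mathbb Eg_0(b^\dagger)\|_\infty\le C\tau/A$, except with probability $p^{-1}$. So the target constraint holds for small $c_0$.

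If $K=1$, the auxiliary constraint holds by (a). The pooled score has sup-norm at most $\pi_0\tau+Ca/A\le a/\sqrt2+Ca/A\le a$. Also $\|b^\dagger\|_1\le1/(2\tau)$ and $\|d_1^\dagger\|_2\le2$. Thus the point satisfies (1)–(2). With the convention $\pi_1=0$ when $K=0$, its objective is
$$(a+\tau\pi_1)(1+\epsilon)\sqrt r\le1 .$$

**A local minimizer.** Let $(b,d)$ minimize the objective over the feasible points with $|z_1|\le1/10$ and $z_2\ge1/2$. This set is compact and nonempty. By (2), $\|b\|_1\le1/\tau$. If $K=1$, the objective bound gives $\|d_1\|_1\le2/\tau$.

For $w=b+d_k$, feasibility gives $w^\top g_k(w)\le3$. Hence $\mathbb E[(x^\top w)f(x^\top w)]\le4$ under design $k$. As $tf(t)\ge|t|/2-1$, we get $\mathbb E|x^\top w|\le10$. For the target, Jensen's inequality then gives $\sigma\le10\sqrt{\pi/2}\le13$. For the auxiliary study, we get $\|b+d_1\|_2\le\epsilon$.

The target constraint gives $v_1^\top g_0(b)\ge-\Lambda-\tau$. Since $z_2-4z_1\ge1/10$ and $z_2+z_1/2>0$, (12) implies
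$$f(z_2+z_1/2)\ge f(1)-24\epsilon .$$
Thus $z_2+z_1/2\ge1-C'\epsilon$, where $C'$ is a numerical constant free of $\epsilon$ and $R$.

Every vector $v$ satisfies $\|v\|_1\ge\sqrt r(|v_1^\top v|+|v_2^\top v|)$. The objective is therefore at least $(a+\tau\pi_1)\sqrt r(|z_1|+z_2-2\epsilon)$, which gives $|z_1|+z_2\le1+3\epsilon$.

Together these bounds yield $|z_1|+|z_2-1|=O(\epsilon)$, with a numerical constant. For small $\epsilon$, both added restrictions are inactive. Hence $(b,d)$ is a local minimizer of (1)–(2), and $\|b\|_2\ge z_2\ge1/2$. If $K=0$, then $\|b\|_1\le1/(2\tau)$, so (2) is inactive too. For small $c_0$, the events used have joint probability at least $0.9$. ∎

## D Proofs of Lemma 4.1 and Theorems 4.2 and 5.1

We work on the event of Lemma A.1. Sums over $k$ run from $1$ to $K$ unless stated otherwise. By (a), we may assume that $\|g_k(w_k)\|_\infty\le\tau/4$ and $\|\sum_{k\ge0}\pi_kg_k(w_k)\|_\infty\le a/4$. Note also that $\pi_0\tau\le a$ and $T\le sa^2$.

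### Proof of Lemma 4.1

Write $H_k=H_k(\tilde w_k)$, $u=b-\beta$ and $v_k=d_k-\delta_k^\circ$, with $v_0=0$. The linearized score of study $k$ is $g_k(w_k)+q_k$, where
$$q_k=r_k+H_k(u+v_k),\qquad r_k=g_k(\tilde w_k)-g_k(w_k)-H_k(\tilde w_k-w_k)+H_k(\delta_k^\circ-\delta_k).$$
We can write $r_k=X_k^\top R_k/n_k$. With $t_i=|x_i^\top(\tilde w_k-w_k)|$, the entries of $R_k$ are bounded by $C(t_i\wedge t_i^2)+B|x_i^\top(\delta_k^\circ-\delta_k)|$. By (b), (c) and (6), $\|R_k\|_n\le C(\rho_k+\sqrt T)$. Parts (b) and (e) then give, for every $z$,
$$|r_k^\top z|\le C(\rho_k+\sqrt T)(\|z\|_{H_k}+\ell\|z\|_1).\tag{13}$$

Define $W^2(u,v)=\sum_k\pi_k\|u+v_k\|_{H_k}^2$. For small $c_0$ and $c_1$, we have $C(\rho_k+\sqrt T)\ell\le\tau/8$ and $CM\ell\le a/8$. Therefore
$$\sum_k\pi_k|r_k^\top(u+v_k)|\le CMW(u,v)+\mathcal N(u,v)/8.\tag{14}$$
If $K\ge1$, let $\bar v=\sum_k\pi_kv_k/\sum_k\pi_k$, and note that $\sum_k\pi_k\ge1/2$. Parts (b) and (e) give
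$$\sum_k\pi_k\|u+v_k\|_2+\|u+\bar v\|_{H_0}\le C\{W(u,v)+(\tau/a)\mathcal N(u,v)\}.\tag{15}$$

**Step 1: A strictly feasible point.** Let $(u',v')$ minimize
$$\tfrac12W^2(u,v)+\sum_k\pi_kr_k^\top(u+v_k)+\tfrac14\mathcal N(u,v).$$
By (14), this function is coercive. Comparison with zero gives $W^2(u',v')+\mathcal N(u',v')\le CM^2$. The optimality conditions give $\|q_k\|_\infty\le\tau/4$ for $k\ge1$ and $\|\sum_k\pi_kq_k\|_\infty\le a/4$. By (15) and $M\tau/a\le c_1$, we have $\|u'+\bar v'\|_{H_0}\le CM$. If $K=0$, take $u'=\bar v'=0$.

Next let $z$ minimize
$$\tfrac12\|u'+\bar v'+z\|_{H_0}^2+r_0^\top z+\tfrac\tau4\|z\|_1 .$$
By (13) and comparison with zero, $\tau\|z\|_1\le CM^2$. Set $u=u'+\bar v'+z$ and $v_k=v_k'-\bar v'-z$ for $k\ge1$. This leaves $q_1,\dots,q_K$ unchanged, and optimality of $z$ gives $\|q_0\|_\infty\le\tau/4$.

The individual linearized scores now have sup-norm at most $\tau/2$, and the pooled one has sup-norm at most $3a/4$. The point is therefore strictly feasible, and $\mathcal N(u,v)\le CM^2$.

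**Step 2: Error of a solution.** Now let $(u,v)$ correspond to a solution, and put $E=\mathcal N(u,v)$. By Step 1, its objective is at most $\mathcal N(\beta,\delta^\circ)+CM^2$. Splitting the $\ell_1$-norms over the supports and using (6) gives
$$E\le2M\Big(\|u\|_2+\sum_k\pi_k\|v_k\|_2\Big)+CM^2.\tag{16}$$

Feasibility gives $\|q_k\|_\infty\le2\tau$ for $k\ge0$ and $\|\sum_k\pi_kq_k\|_\infty\le4a$. Thus $\sum_k\pi_k(u+v_k)^\top q_k\le4E$, and (14) yields $W^2\le C(E+M^2)$. Put $G=\sqrt E+M+(\tau/a)E$. The left side of (15) is then at most $CG$.

If $K=0$, set $\bar v=-u$. In all cases, $\tau\|\bar v\|_1\le2E$ and $\|u+\bar v\|_{H_0}\le CG$. Using (13) and $\|\bar v\|_{H_0}\le\|u\|_{H_0}+CG$, we find
$$\|u\|_{H_0}^2=u^\top H_0(u+\bar v)-\bar v^\top q_0+\bar v^\top r_0\le CG\|u\|_{H_0}+CG^2 .$$
Hence $\|u\|_{H_0}\le CG$. By (e) and (15), $\|u\|_2+\sum_k\pi_k\|v_k\|_2\le CG$. Substituting in (16) gives
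$$E\le CM\sqrt E+CM^2+C(M\tau/a)E .$$
For small $c_1$, the last term is absorbed. Thus $E\le CM^2$, $G\le CM$ and $\|u\|_*\le CM$.

Finally, (e) and (6) give, for $k\ge1$,
$$\|b+d_k-w_k\|_*^2\wedge1\le C\big(\|u+v_k\|_{H_k}^2+M^2+\tau\|v_k\|_1\big).$$
Summing with weights $\pi_k$ completes the proof. ∎

### Proof of Theorem 4.2

Let $\tilde w_k=b+d_k$ and $\Delta_k=\tilde w_k-w_k$. By (3), $\tau\|\Delta_k\|_1\le c_2a/\tau\le c_2$. Either $\|\Delta_k\|_2\le C\ell\|\Delta_k\|_1$, or (f) and feasibility give $c(\|\Delta_k\|_2^2\wedge\|\Delta_k\|_2)\le2\tau\|\Delta_k\|_1$. In both cases $\|\Delta_k\|_2^2\le C\tau\|\Delta_k\|_1$. Therefore
$$\rho_k\le Cc_2a/\tau,\qquad\|\Delta_k\|_*\le C\sqrt{c_2},\qquad\rho_k\le(C\sqrt{c_2}+1/A)\|\Delta_k\|_* .$$
For small $c_0$ and $c_2$, Lemma 4.1 applies at $\tilde w$.

A local minimizer must solve $\mathrm{LP}(\tilde w,a)$. Otherwise, mixing a better point of the linear program with its strictly feasible point gives a better, strictly feasible point. A short step toward it is feasible for (1) and lowers the objective.

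In either case of the theorem, then, $(b,d)$ solves its own linear program, and
$$\mathcal E^2(\tilde w)+a\|b-\beta\|_1\le C_1sa^2+C_1(C\sqrt{c_2}+1/A)^2\mathcal E^2(\tilde w).$$
Absorbing the last term proves both bounds.

At feasible points satisfying (3), Lemma A.2 gives $\|b-\hat w_0^{init}\|_1\le c_2/\tau+Cs\tau<1/\tau$. Also $\|d_k-\delta_k\|_2\le C\sqrt{c_2}<1$. Thus (2) is inactive when $\max_k\|\delta_k\|_2\le C_\delta-1$, which proves the last claim. ∎

### Proof of Theorem 5.1

By Lemma A.2, $\|\hat w_k^{init}-w_k\|_*\le C_2\sqrt s\,\tau\le r_0$. A vector is reset in Step 2 only if its error exceeds $r_0$, so resetting never increases $\mathcal E$. Every linearization point satisfies $\|\tilde w_k-w_k\|_*\le3r_0$, and hence
$$\rho_k\le(3r_0+1/A)\|\tilde w_k-w_k\|_*\le c_1 .$$

Put $C_3=2(C_1\vee C_2^2)$, and take $r_0$ and $c_0$ so small that $4C_3(3r_0+1/A)^2\le1$. We claim that $\mathcal E^2\le C_3sa_j^2$ after iteration $j$. This holds initially, with $a_0=\tau$.

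Suppose it holds after iteration $j-1$. Since $a_{j-1}\le2a_j$, iteration $j$ has
$$M^2\le sa_j^2+(3r_0+1/A)^2C_3sa_{j-1}^2\le2sa_j^2\le2c_0(a_j/\tau)^2 .$$
Lemma 4.1 applies and gives $\mathcal E^2+a_j\|b-\beta\|_1\le2C_1sa_j^2$ before resetting. This proves the claim. At the last iteration $a_j=a_*$, and both bounds follow. ∎
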